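# A short proof that no regret against Lipschitz predictors implies consistency for ergodic time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaillard and Baudin proved that a forecaster which competes with all Lipschitz functions of the recent past is asymptotically optimal on every bounded stationary ergodic process. We give a short proof of this theorem by an exchange argument: a nearly optimal Lipschitz predictor gains almost nothing by switching to a constant on an event of the past. The argument replaces the Stone–Weierstrass, Lusin, measurable selection and martingale convergence theorems with one use of the monotone class theorem.

## 1 Introduction

A forecaster watches a stationary ergodic process $(Y_t)_{t\in\mathbb Z}$ with values in $[0,1]$. In round $t\ge1$ it has seen $Y_1,\dots,Y_{t-1}$, announces $\hat Y_t\in[0,1]$, and pays $\ell(\hat Y_t,Y_t)$. The loss $\ell:[0,1]^2\to[0,1]$ is Borel and $M$-Lipschitz in its first argument. Write $Y_s^t=(Y_s,\dots,Y_t)$, and let $\mathcal B^\infty$ be the set of Borel maps $[0,1]^\infty\to[0,1]$. Algoet [Alg94] showed that the long-run average loss of any strategy is almost surely at least

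$$
L^\star=\mathbb E\Big[\inf_{f\in\mathcal B^\infty}\mathbb E\big[\ell\big(f(Y_{-\infty}^{-1}),Y_0\big)\,\big|\,Y_{-\infty}^{-1}\big]\Big].\tag{1}
$$

A strategy is called *consistent* if $\limsup_T\frac1T\sum_{t=1}^T\ell(\hat Y_t,Y_t)\le L^\star$ almost surely.

**Literature review.** Consistent strategies that aggregate non-parametric estimates were given for the square loss in [GL02, Nob03, GO07, BBGO10] and for the pinball loss in [BP11]. Vovk [Vov06] showed how to compete with all continuous stationary predictors on individual sequences. The main result of Gaillard and Baudin [GB14, Theorem 3] links the two settings: vanishing average regret against Lipschitz functions of the last $d$ observations, for all $d$, implies consistency.

Their proof, the only one we know, goes by approximation. It selects a measurable optimal predictor for each memory $d$, approximates it by continuous and then Lipschitz functions, and lets $d$ grow. Approximation of a measurable predictor also drives the related results for Markov portfolios in [CSW19] and for general processes in [Han22].

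**Our approach.** We never construct an optimal predictor. We start from a Lipschitz predictor that is nearly best *among Lipschitz predictors*, and ask how much it gains by switching to a constant on one event of the past. Section 2 shows that a predictor far from $L^\star$ has a profitable switch (Lemma 1), while a nearly best Lipschitz predictor has none (Lemma 2). Section 3 concludes with the ergodic theorem.

Cutting and pasting competitors is an old device for interchanging an infimum and an integral; see [RW98, Theorem 14.60] and, with continuous partitions of unity, [BV88]. The principle that near-optimality rules out simple corrections also appears in [BGH+24]. No result from these works is used below.

**Contributions.** We prove [GB14, Theorem 3] in full from two short lemmas. Besides basic integration theory, the proof needs only the monotone class theorem and one half of Birkhoff's theorem for bounded functions, whose proof is recalled in Appendix A. It uses neither convexity of the loss nor the regularity assumption of [GB14], and it extends to losses that are only continuous in the prediction.

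## 2 Lipschitz predictors

After discarding a null set, we assume that all the $Y_t$ take values in $[0,1]$ everywhere. Let $\mathcal F=\sigma(Y_{-\infty}^{-1})$. The conditional risk and the risk of a $[0,1]$-valued random variable $V$ are

$$
r(V)=\mathbb E\big[\ell(V,Y_0)\,\big|\,\mathcal F\big]\qquad\text{and}\qquad R(V)=\mathbb E\big[\ell(V,Y_0)\big]=\mathbb E\big[r(V)\big].
$$

The infimum in (1) is an essential infimum: the largest random variable that lies almost surely below each $r\big(f(Y_{-\infty}^{-1})\big)$. A pointwise infimum computed from a regular conditional law of $Y_0$ gives the same variable, because by continuity it reduces to the countably many rational constants $f$.

Let $\mathcal L_L^d$ be the set of $L$-Lipschitz maps $[0,1]^d\to[0,1]$. The set of *Lipschitz predictors* and its best risk are

$$
\mathcal L=\big\{f(Y_{-d}^{-1}) : d\ge1,\ L\ge0,\ f\in\mathcal L_L^d\big\}\qquad\text{and}\qquad L^{\mathrm{Lip}}=\inf_{U\in\mathcal L}R(U).
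$$

Any two Lipschitz predictors can be written with a common memory $d$, and sums and products of bounded Lipschitz functions are Lipschitz. Hence, for $U,W\in\mathcal L$ and $a\in[0,1]$,

$$
1-W,\qquad UW,\qquad Wa+(1-W)U\qquad\text{all belong to }\mathcal L.\tag{2}
$$

With $x_+=\max\{x,0\}$, define

$$
G(U,a)=\mathbb E\big[\big(r(U)-r(a)\big)_+\big].
$$

This is the risk saved by switching from $U$ to the constant $a$ whenever the infinite past shows that $a$ is better.

### 2.1 Comparison with constant predictions

The gains from finitely many constants control the excess of the risk over $L^\star$.

**Lemma 1 (Rounding).** *For every $U\in\mathcal L$ and every integer $n\ge1$,*

$$
R(U)-L^\star\le\frac Mn+\sum_{j=0}^nG(U,j/n).
$$

*Proof.* Let $f\in\mathcal B^\infty$ and $V=f(Y_{-\infty}^{-1})$. The events $A_j=\{\lfloor nV\rfloor=j\}$, $0\le j\le n$, belong to $\mathcal F$ and form a partition. On $A_j$ we have $\ell(V,Y_0)\ge\ell(j/n,Y_0)-M/n$. Conditioning on $\mathcal F$ gives, almost surely,

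$$
r(V)\ \ge\ \sum_{j=0}^n\mathbf 1_{A_j}\,r(j/n)-\frac Mn\ \ge\ r(U)-\sum_{j=0}^n\big(r(U)-r(j/n)\big)_+-\frac Mn .
$$

The last expression does not depend on $f$, so it lies almost surely below the infimum in (1). Take expectations. ∎

### 2.2 Switching to a constant: the exchange argument

No switch can gain more than the best Lipschitz predictors do. To show this we use the *monotone class theorem* [Bil95, Theorem 3.4]: a class of sets that contains an algebra $\mathcal A$, and is closed under increasing and decreasing limits of sequences, contains $\sigma(\mathcal A)$.

**Lemma 2 (Exchange).** *For every $U\in\mathcal L$ and every $a\in[0,1]$,*

$$
G(U,a)\le R(U)-L^{\mathrm{Lip}}.
$$

*Proof.* We show that every $A\in\mathcal F$ satisfies

$$
\mathbb E\Big[\mathbf 1_A\big(\ell(U,Y_0)-\ell(a,Y_0)\big)\Big]\le R(U)-L^{\mathrm{Lip}}.\tag{3}
$$

The lemma is the case $A=\{r(U)>r(a)\}$.

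Let $\mathcal A$ be the class of events $A$ such that $\mathbf 1_A$ is the pointwise limit of a sequence $W_k\in\mathcal L$. For such an event, (2) and dominated convergence give

$$
L^{\mathrm{Lip}}\le R\big(W_ka+(1-W_k)U\big)\ \xrightarrow[k\to\infty]{}\ R(U)-\mathbb E\Big[\mathbf 1_A\big(\ell(U,Y_0)-\ell(a,Y_0)\big)\Big],
$$

which is (3).

The class $\mathcal A$ contains the sure event and, by (2), is closed under complements and finite intersections. For $i\ge1$ and $c\in\mathbb R$ it contains $\{Y_{-i}>c\}$: take $W_k=\min\{1,k(Y_{-i}-c)_+\}$. Thus $\mathcal A$ is an algebra that generates $\mathcal F$. By dominated convergence, (3) is preserved under monotone limits of events. The monotone class theorem therefore extends it to all of $\mathcal F$. ∎

## 3 Convergence to $L^\star$

So far neither stationarity nor ergodicity has been used. They enter through the following special case of Birkhoff's theorem [Bir31]. Write $Y=(Y_t)_{t\in\mathbb Z}$, and let $\theta$ be the shift on $[0,1]^{\mathbb Z}$, given by $(\theta y)_s=y_{s+1}$.

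**Lemma 3 (Birkhoff).** *If $Y$ is stationary and ergodic and $h:[0,1]^{\mathbb Z}\to\mathbb R$ is bounded and Borel, then almost surely*

$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^Th(\theta^tY)\le\mathbb E\big[h(Y)\big].
$$

### From regret to consistency

**Theorem 1 ([GB14, Theorem 3]).** *Let $(Y_t)_{t\in\mathbb Z}$ be a stationary ergodic process with $Y_t\in[0,1]$ almost surely. Let $\ell:[0,1]^2\to[0,1]$ be a Borel loss, $M$-Lipschitz in its first argument. Suppose that, for each $d\ge1$ and $L\ge0$, a strategy almost surely satisfies*

$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\ell(\hat Y_t,Y_t)\le\limsup_{T\to\infty}\ \inf_{f\in\mathcal L_L^d}\frac1T\sum_{t=1}^T\ell\big(f(Y_{t-d}^{t-1}),Y_t\big).\tag{4}
$$

*Then, almost surely,*

$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\ell(\hat Y_t,Y_t)\le L^\star.
$$

*Proof.* Fix $n\ge1$. Choose $d$, $L$ and $f\in\mathcal L_L^d$ such that $U=f(Y_{-d}^{-1})$ satisfies $R(U)-L^{\mathrm{Lip}}\le\frac1{n(n+1)}$. By Lemmas 1 and 2,

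$$
R(U)-L^\star\le\frac Mn+(n+1)\big(R(U)-L^{\mathrm{Lip}}\big)\le\frac{M+1}n.
$$

Bound the infimum in (4) by its value at this $f$, and apply Lemma 3 to $h(y)=\ell\big(f(y_{-d}^{-1}),y_0\big)$. Almost surely,

$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\ell(\hat Y_t,Y_t)\le R(U)\le L^\star+\frac{M+1}n.
$$

Intersect these almost sure events over $n\ge1$ and let $n\to\infty$. ∎

For convex losses, Theorems 1 and 2 of [GB14] verify (4) for an aggregate of regression trees, which is therefore consistent. Those regret bounds play no part in either proof of the theorem above, and we do not revisit them.

**Comparison with other proofs.** The table lists the tools used at each stage.

| Stage | In [GB14] | Here |
|---|---|---|
| Time averages to risks | Breiman's generalized ergodic theorem | Lemma 3 |
| Infimum inside the expectation | Measurable selection theorem | Lemma 1 |
| Lipschitz functions of a finite past to Borel functions of the infinite past | Stone–Weierstrass, Lusin's theorem for regular laws, supermartingale convergence | Lemma 2 |

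The original route must also identify the limit of its supermartingale with the infimum in (1). That question does not arise here, since we only ever condition on $\mathcal F$.

One could shorten the original route by quoting the $L^1$-density of Lipschitz functions [HKSW21, Lemma A.1]. This moves the approximation into a citation, and one must still build a nearly optimal measurable predictor and truncate its memory. The exchange argument avoids these steps because it treats one constant and one event at a time. The resulting factor $n+1$ is harmless, as $U$ is chosen after $n$.

The ergodic step cannot be removed. For $\ell(a,y)=y$, assumption (4) always holds, and Theorem 1 states that $\limsup_T\frac1T\sum_{t=1}^TY_t\le\mathbb E[Y_0]$ almost surely.

**Continuous loss functions.** Theorem 1 remains true if the Borel loss $\ell:[0,1]^2\to[0,1]$ is only continuous in its first argument. Lemma 2 uses no more than this. For Lemma 1, put

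$$
\omega_n(y)=\sup_{|a-b|\le1/n}\big|\ell(a,y)-\ell(b,y)\big|.
$$

This function is Borel, because rational $a,b$ suffice in the supremum. It is bounded by $1$, and it tends to $0$ pointwise by uniform continuity of $\ell(\cdot,y)$. In the proof of Lemma 1, the error $M/n$ becomes $\omega_n(Y_0)$ before conditioning and $\mathbb E[\omega_n(Y_0)\mid\mathcal F]$ after, which is still free of $f$. The lemma then holds with $\mathbb E[\omega_n(Y_0)]$ in place of $M/n$. This term tends to $0$ by dominated convergence, so the proof of Theorem 1 goes through.

## Additional material

### A Proof of Lemma 3

This argument is classical; see [Gar65] and [KH95, Section 4.1]. Work on $[0,1]^{\mathbb Z}$ with the law of $Y$. Fix $\varepsilon>0$ and put

$$
S_T=\sum_{t=1}^T\big(h\circ\theta^t-\mathbb E[h]-\varepsilon\big),\qquad S_T^*=\max_{1\le t\le T}S_t.
$$

From $S_{t+1}=S_1+S_t\circ\theta$ we get $S_T^*\le S_{T+1}^*=S_1+(S_T^*\circ\theta)_+$. By stationarity, $\mathbb E[S_T^*]\le-\varepsilon+\mathbb E[(S_T^*)_+]$, that is,

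$$
\mathbb E\big[(-S_T^*)_+\big]\ge\varepsilon\qquad\text{for all }T\ge1.
$$

Since $(-S_T^*)_+\le|S_1|$, dominated convergence shows that $\sup_TS_T$ cannot be almost surely infinite. The event $\{\sup_TS_T<\infty\}$ is shift-invariant, so by ergodicity it has probability one. On this event $\limsup_TS_T/T\le0$, which is the claimed bound with $\mathbb E[h]+\varepsilon$ on the right. Let $\varepsilon\to0$ along a sequence. ∎
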